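# Exact Error and Breakdown of the Surrogate Loss Estimator for $\ell_0$-Constrained Quantile Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Lian proposed a distributed quantile regression estimator that minimizes a surrogate check loss over $s$-sparse vectors in $\mathbb R^d$, using $m$ machines with $n$ observations each. Their error bound for iterative hard thresholding (IHT) is the pooled rate plus a term of order $s^{5/2}\log^{3/2}(d\vee n)/n$. We study the limits of this method for standard Gaussian covariates and independent noise with a bounded continuous density $f$, $f(0)>0$. We assume that $s\to\infty$, $d/s\to\infty$, the true sparsity is $o(s)$, and $\alpha_n=s\log(d/s)/n$ is bounded. When the surrogate is built at the true parameter and $m\alpha_n$ is bounded away from zero, we find the exact asymptotic error of its minimizer. We also find the critical value of $\alpha_n$ above which no minimizer exists, and it is finite for every $m\ge2$. If $\alpha_n\to0$ and $m\alpha_n\to\infty$, the error is asymptotically about $0.698\,\alpha_n/f(0)$. Under a mild bound on the total sample size, no initial estimator gives two consecutive exactly minimized stages with error $o(\alpha_n)$. For IHT with $\alpha_n\to0$ and a consistent start, we reduce the extra term to order $\alpha_n$. An example with polynomially many machines and inner steps attains this order in one stage.

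**Keywords:** distributed estimation; $\ell_0$ constraint; lower bound; phase transition; quantile regression

**MSC:** 62F12; 60F10

## 1. Introduction

Quantile regression [1] describes a conditional quantile of the response by minimizing a piecewise linear loss. When predictors are numerous, an $\ell_0$ constraint fixes the size of the fitted model. Iterative hard thresholding (IHT) is the standard way to impose it, and was analyzed for smooth losses in [2] and for the check loss in [3].

For data stored on several machines, Zhao and Lian [4] combined IHT with the surrogate loss of [5,6]. With $N=mn$ observations in total, they obtained the error bound

$$
C\left(\frac{s^{5/2}\log^{3/2}(d\vee n)}{n}+\sqrt{\frac{s\log(d\vee n)}{N}}\right).\tag{1}
$$

The first term does not decrease when machines or stages are added. Their experiments also show the method failing for small $n$, which they tentatively attribute to a poor initial estimator.

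### *Literature Review on the Limits of Distributed Estimation and Our Contribution*

For averaged quantile regression estimators, ref. [7] gave necessary conditions on the number of machines. In sparse models, refs. [8,9] reached the pooled rate by smoothing, and ref. [10] reduced communication by voting. Subgradient methods for non-smooth empirical losses, including IHT, are studied in [11]. To our knowledge, the published guarantees for the sparse surrogate check loss are all upper bounds. This leaves the following question:

> How accurate is the $\ell_0$-constrained surrogate estimator when its initial estimator is perfect, and how many local observations does it need in order to exist?

We answer it for standard Gaussian designs with independent noise, in the sparse regime specified in Section 3. Theorem 1 gives the error with its exact constant when $m$ is at least of order $n/(s\log(d/s))$, and gives the existence threshold for every $m\ge2$. Theorem 2 gives lower bounds that hold simultaneously for all initial estimators. Theorem 3 treats IHT. It replaces the first term of (1) by $s\log(d/s)/n$ and shows that a bound valid for every stage cannot do better.

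The obstruction is that the local loss is linear on each cell cut out by the local observations. Among the many sparse directions, some travel far without leaving a cell. This resembles the link between separability and the existence of the logistic maximum likelihood estimator [12,13]. For $m\to\infty$, our threshold reduces to the counting bound $n=s\log_2(d/s)$, which also governs the planted sparse perceptron [14]; see [15] for a replica analysis with random labels. We do not claim that constant as new. Separability alone determines neither the error formula nor the threshold for finite $m$. Our main tool is a covering lemma in the spirit of the rate-distortion theorem for sparse regression codes [16], whose block construction we borrow.

Section 2 describes the estimator, Section 3 states the results, and Section 4 gives numerical values. Section 5 concludes, and Appendix A contains the proofs.

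## 2. Background and Methodology

### *2.1. Quantile Regression with $\ell_0$ Constraint*

We observe i.i.d. pairs with $y_i=x_i^{\mathrm T}\theta_0+\epsilon_i$, $i\le N$, where $P(\epsilon_i\le0\mid x_i)=\tau\in(0,1)$. The support $S_0$ of $\theta_0\in\mathbb R^d$ has size $s_0\le s$. Put

$$
\psi(t)=I\{t\le0\}-\tau,\qquad \rho_\tau(t)=-t\psi(t),\qquad\bar\tau=\tau(1-\tau).
$$

The operator $P_s$ keeps $s$ entries of largest magnitude, and $\|a\|_{(k)}=\|P_ka\|$.

### *2.2. Distributed Estimation*

Machine 1 holds the observations $i\le n$. Let $\mathcal L_1$ and $\mathcal L_N$ be the averages of $\rho_\tau(y_i-x_i^{\mathrm T}\theta)$ over $i\le n$ and $i\le N$. Let $\nabla\mathcal L_1$ and $\nabla\mathcal L_N$ be the corresponding averages of $x_i\psi(y_i-x_i^{\mathrm T}\theta)$. Given an $s$-sparse initial estimator $\widetilde\theta$, the estimator of [4] is

$$
\breve\theta\in\arg\min_{\|\theta\|_0\le s}\widetilde{\mathcal L}(\theta),\qquad
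\widetilde{\mathcal L}(\theta)=\mathcal L_1(\theta)-\langle\theta,\nabla\mathcal L_1(\widetilde\theta)-\nabla\mathcal L_N(\widetilde\theta)\rangle .
$$

An *exact stage* returns $\breve\theta$. An *IHT stage* returns $\theta^Q$, where

$$
\theta^0=\widetilde\theta,\qquad\theta^{q+1}=P_s\big(\theta^q-\eta\nabla\widetilde{\mathcal L}(\theta^q)\big).
$$

In either case, the output $\theta^{(t)}$ of stage $t$ initializes the next stage.

Let $\widetilde\sigma_i=1$ if $y_i>x_i^{\mathrm T}\widetilde\theta$, and $\widetilde\sigma_i=-1$ otherwise. Knight's identity [17] gives

$$
\widetilde{\mathcal L}(\theta)-\widetilde{\mathcal L}(\widetilde\theta)=\frac1n\sum_{i\le n}\big(\widetilde\sigma_i(x_i^{\mathrm T}\theta-y_i)\big)_++\langle\nabla\mathcal L_N(\widetilde\theta),\theta-\widetilde\theta\rangle .\tag{2}
$$

## 3. Main Results

Write

$$
L=\log(d/s),\qquad K=sL,\qquad\alpha_n=\frac Kn,\qquad\omega_n=\sqrt{\frac{\bar\tau}{m\alpha_n}} .
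$$

Thus $\alpha_n\omega_n=\sqrt{\bar\tau K/N}$ is the pooled rate. All results use the following assumptions.

(B1) The covariates are $N(0,I_d)$. The noise is independent of them and has a fixed, bounded, continuous density $f$ with $f(0)>0$.

(B2) We have $m\ge2$ and, as $n\to\infty$, $s\to\infty$, $d/s\to\infty$, $s_0/s\to0$ and $\alpha_n=O(1)$.

For bounded $\|\theta_0\|$, these imply assumptions (A1) and (A2) of [4] and its requirement that $s/s_0$ be large. Below, $Z\sim N(0,1)$ has distribution function $\Phi$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $n,m,d,s$ or $\theta_0$.

Define

$$
h_\gamma(t)=-\log Ee^{-\gamma(Z-t)_+}=-\log\{\Phi(t)+e^{\gamma t+\gamma^2/2}\Phi(-t-\gamma)\},\qquad h_\infty=-\log\Phi .
$$

The critical values are $\alpha_c(\infty)=\log2$ and

$$
\alpha_c(m)=\sup_{\gamma>0}\Big\{(1-\tau)h_\gamma\Big(-\frac{\gamma\tau}m\Big)+\tau h_\gamma\Big(-\frac{\gamma(1-\tau)}m\Big)-\frac{\gamma^2\bar\tau}{2m}\Big\}.\tag{3}
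$$

For $\alpha,\omega\ge0$, with the convention $\beta/0=\infty$, let

$$
J(u,\beta)=\int_{\mathbb R}h_{\beta/\omega}\Big(u|b|-\frac{\alpha\omega\beta|\psi(b)|}{\bar\tau}\Big)f(\alpha b)\,db,\qquad
\Gamma(u)=\inf_{\beta>0}\frac{1+\beta^2/2-J(u,\beta)}\beta .
$$

When $\omega=0$, $J$ equals $J_0(u)=-\int\log\Phi(u|b|)f(\alpha b)\,db$.

**Theorem 1.** *Assume (B1) and (B2), and take $\widetilde\theta=\theta_0$. Suppose $\alpha_n\to\alpha\in[0,\infty)$ and $\omega_n\to\omega\in[0,\infty)$, so that $m\to m_\infty\in\{2,3,\dots,\infty\}$. Then $0<\alpha_c(m_\infty)<\infty$, and the following hold.*

*(i) If $\alpha<\alpha_c(m_\infty)$, then $\Gamma(u)/u$ has a unique maximizer $u_*\in(0,\infty)$. A minimizer $\breve\theta$ exists w.h.p., and uniformly over all minimizers,*

$$
\|\breve\theta-\theta_0\|=\frac{1+o_P(1)}{u_*}\cdot\frac{s\log(d/s)}n .
$$

*(ii) If $\alpha>\alpha_c(m_\infty)$, then w.h.p. $\inf_{\|\theta\|_0\le s}\widetilde{\mathcal L}(\theta)=-\infty$.*

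**Remark 1.** *If $m\alpha_n\to\infty$, then $\omega=0$. In this case $\Gamma=\sqrt{2(1-J_0)}$ where $J_0\le1$, and $\Gamma=-\infty$ elsewhere. For $0<\alpha<\log2$, the error therefore converges to the maximizer of*

$$
r\mapsto r^2\{\alpha+E\log\Phi(|\epsilon|/r)\}.
$$

*For $\alpha=0$, we have $J_0(u)=2c_*f(0)/u$ with $c_*=-\int_0^\infty\log\Phi(t)\,dt$, and hence*

$$
\|\breve\theta-\theta_0\|=\frac{1+o_P(1)}{3c_*f(0)}\cdot\frac{s\log(d/s)}n .\tag{4}
$$

*Adding machines does not even change the constant in (4).*

The next theorem is uniform in $\widetilde\theta$. It therefore covers initial estimators that depend on all the data, including outputs of earlier stages.

**Theorem 2.** *Assume (B1), (B2) and $\log\log N=o(L)$.*

*(i) There is $c>0$ such that w.h.p., for every $s$-sparse $\widetilde\theta$ and every corresponding minimizer $\breve\theta$,*

$$
\max\{\|\widetilde\theta-\theta_0\|,\ \|\breve\theta-\theta_0\|\}\ge c\,\frac{s\log(d/s)}n .
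$$

*(ii) If $m\to\infty$ and $\liminf\alpha_n>\log2$, then w.h.p. $\inf_{\|\theta\|_0\le s}\widetilde{\mathcal L}(\theta)=-\infty$ for every $s$-sparse $\widetilde\theta$.*

**Remark 2.** *By (i), two consecutive exact stages can both attain the rate $\sqrt{K/N}$ only if $m=O(\sqrt{N/K})$. By (ii), improving the initial estimator cannot rescue $\breve\theta$ when the local sample is too small.*

**Theorem 3.** *Assume (B1) and (B2), and use IHT stages with a fixed step size $\eta>0$.*

*(i) Suppose $\alpha_n\to0$ and $\eta<2/f(0)$. There are $\kappa<1$ and $r_0>0$ such that w.h.p., for all $T,Q\ge1$ and all $s$-sparse $\theta^{(0)}$ within distance $r_0$ of $\theta_0$,*

$$
\|\theta^{(T)}-\theta_0\|\le\max\big\{\kappa^T\|\theta^{(0)}-\theta_0\|,\ C(\alpha_n+\sqrt{K/N})\big\}.
$$

*(ii) Suppose $\alpha_n\to\alpha$ and $m\ge n^{10}$, and let $u\ge0$ satisfy $J_0(u)<1$. W.h.p. there is a data-dependent $s$-sparse $\widetilde\theta$ with $\|\widetilde\theta-\theta_0\|\le2n^{-3}$ such that*

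$$
\|\theta^q-\theta_0\|=(1+o(1))\,r_q,\qquad r_q=q\eta f(0)n^{-3},
$$

*uniformly over all $q\ge n$ with $ur_q\le\alpha_n$.*

**Remark 3.** *The step size of [4] satisfies the condition in (i). In our model, part (i) relaxes the restriction $m\le\sqrt N/(s^2\log(d\vee n))$ of [4] to $m=O(\sqrt{N/K})$.*

*Part (ii) shows that a single stage can increase the error from $2n^{-3}$ to $(1+o(1))\alpha_n/u$. So the term $s^{5/2}\log^{3/2}(d\vee n)/n$ in the stagewise bound (A11) of [4] cannot be replaced by $o(\alpha_n)$. If $\alpha>\log2$, then $u=0$ is allowed and the inner iterates tend to infinity. That stagewise bound therefore needs a lower bound on $n$.*

## 4. Numerical Values

The following are approximate evaluations of the formulas and are not used in the proofs. We have $c_*\approx0.4775$, so $1/(3c_*)\approx0.698$. At $\tau=1/2$, the threshold is as follows.

| $m$ | 2 | 10 | 100 | $\infty$ |
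|---|---|---|---|---|
| $\alpha_c(m)$ | 0.51 | 0.46 | 0.55 | 0.69 |

These values indicate that the local sample size needed for existence is not monotone in $m$.

In Section 4.1 of [4], the runs with $n\le120$, where the method does poorly, have $\alpha_n$ between about 0.24 and 2.8. The remaining runs have $\alpha_n<0.08$. This comparison is only suggestive, because those experiments use correlated covariates and $s_0/s=2/3$.

## 5. Conclusions

In the Gaussian model, the local sample limits the $\ell_0$-constrained surrogate estimator through the ratio $s\log(d/s)/n$. With many machines, this ratio determines the error even from a perfect start. For every $m\ge2$, it also decides whether the estimator built at the truth exists.

Our results concern this method and are not lower bounds for all distributed protocols. For IHT, the lower bound concerns one stage with a specially chosen start and a large $Q$. Some restriction on $Q$ is unavoidable, since $Q=1$ gives pooled IHT. Exact constants after many stages, and for correlated designs, remain open.

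## Appendix A. Proofs

### *A.1. Preliminary Lemmas*

Let $\mu$ denote standard Gaussian measure on $\mathbb R^p$, and let $g\sim\mu$. We use the following classical facts.

- **Hypercontractivity** [18]. If $T_\rho\phi(z)=E\phi(\rho z+\sqrt{1-\rho^2}g)$, then $\|T_\rho\phi\|_{L^{1+\nu}(\mu)}\le\|\phi\|_{L^{1+\rho^2\nu}(\mu)}$.
- **Isoperimetry** [19]. If $D$ is 1-Lipschitz and $\mu(D=0)\ge e^{-a}$, then $\mu(D>\sqrt{2a}+t)\le e^{-t^2/2}$.
- **Šidák's inequality** [20]. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Gordon's inequality** [21]. For a $p\times k$ standard Gaussian matrix $G$ and a set $Y$ of unit vectors, $\inf_{y\in Y}\|G^{\mathrm T}y\|\ge\sqrt{k-1}-E\sup_{y\in Y}y^{\mathrm T}g-t$ with probability at least $1-e^{-t^2/2}$.
- **Daniels' identity** [22]. Uniform order statistics satisfy $P(U_{(j)}\ge\lambda j/n\text{ for all }j\le n)=1-\lambda$ for $0<\lambda<1$.

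**Lemma A1.** *Fix $\delta\in(0,1)$. Let $G$ be a $p\times d'$ standard Gaussian matrix with $d'\ge d/2$, and let $w_1,w_2,\dots$ be finitely many unit vectors in $\mathbb R^p$. Let $s/2\le k\le s$, and let $A$ be a Borel set with $\mu(A)\ge e^{-(1-\delta)kL}$. Suppose $s$ and $L$ exceed a constant depending only on $\delta$. Then, with probability at least $1-\exp(-se^{\delta L/9})$, there are $z\in A$ and a $k$-sparse $v$ such that*

$$
1\le\|v\|\le1+L^{-3},\qquad|w_j^{\mathrm T}(Gv-z)|\le\frac j{KL}\quad\text{for all }j .
$$

**Proof.** Put $\nu=\delta/2$, $k_2=\lceil\delta k/8\rceil$, $k_1=k-k_2$ and $M=\lceil e^{(1-\delta/8)L}\rceil$. Then $\mu(A)\ge M^{-(1-\nu)k_1}$. Form at least $e^{\delta L/8}/8$ disjoint groups of columns, each with $k_1$ blocks of $M$ columns and $k_2$ spare columns. By independence, it suffices to show that one group fails with probability at most $\exp(-s/(4L^9))$.

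*Step 1: a fractional moment.* We use a moment of order $1+\nu$, as in the study of multiplicative cascades [23]. Let $V$ consist of the $M^{k_1}$ unit vectors with one entry $k_1^{-1/2}$ in each block. Set

$$
\phi=I_A/\mu(A),\qquad W=M^{-k_1}\sum_{v\in V}\phi(Gv),
$$

so that $EW=1$. Fix $v_0\in V$. For a set $I$ of blocks, let $\phi_I$ be the conditional expectation of $\phi(Gv_0)$ given the columns that $v_0$ uses in $I$.

Given all columns used by $v_0$, the conditional mean of $W$ is at most $\sum_IM^{-|I|}\phi_I$. Symmetry, Jensen's inequality and the subadditivity of $t^\nu$ give

$$
EW^{1+\nu}=E[\phi(Gv_0)W^\nu]\le\sum_IM^{-\nu|I|}E\phi_I^{1+\nu}.
$$

Hypercontractivity with $\rho^2=|I|/k_1$ yields

$$
E\phi_I^{1+\nu}\le\mu(A)^{-\rho^2\nu(1+\nu)}\le M^{\nu|I|(1-\nu^2)}.
$$

Thus $EW^{1+\nu}\le(1+M^{-\nu^3})^{k_1}$. By Hölder's inequality,

$$
P(W>0)\ge(EW^{1+\nu})^{-1/\nu}\ge\exp(-sM^{-\nu^3}/\nu).
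$$

If $s\le L^9$, this exceeds $1/2$, which suffices.

*Step 2: correction with the spare columns.* Suppose $s>L^9$. The function $\operatorname{dist}(GV,A)$ is 1-Lipschitz in $G$ and vanishes with probability at least $e^{-s/L^9}$. By isoperimetry, with probability at least $1-e^{-s/L^9}$ there are $v\in V$ and $z\in A$ such that $e=L^3(Gv-z)$ has norm at most $\varrho=3\sqrt{s/L^3}$.

Let $B=\{b:|w_j^{\mathrm T}b|\le jL/s\text{ for all }j\}$. By Šidák's inequality,

$$
-\log\mu(B)\le\frac sL\int_0^\infty-\log P(|Z|\le t)\,dt\le\frac{Cs}L .
$$

Isoperimetry then gives $E\operatorname{dist}(g,B)\le C\sqrt{s/L}$.

Let $G'$ hold the spare columns. If no $v'$ with $\|v'\|\le1$ satisfies $e+G'v'\in B$, separation gives a unit vector $y$ with

$$
\|G'^{\mathrm T}y\|+\sup_{b\in B}y^{\mathrm T}b<y^{\mathrm T}e\le\varrho .
$$

Both terms on the left are nonnegative. Hence $\|G'^{\mathrm T}y\|<\varrho$, and $y$ belongs to the deterministic set $Y=\{y:\|y\|=1,\ \sup_{b\in B}y^{\mathrm T}b\le\varrho\}$. However,

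$$
E\sup_{y\in Y}y^{\mathrm T}g\le\varrho+E\operatorname{dist}(g,B)=o(\sqrt{k_2}).
$$

By Gordon's inequality, such a $y$ exists with probability at most $e^{-cs}$. Otherwise $v+L^{-3}v'$ has the required properties. The total failure probability is at most $2e^{-s/L^9}\le e^{-s/(4L^9)}$. □

Let $X$ be the $N\times d$ design matrix, and put

$$
\sigma_i=\operatorname{sign}(\epsilon_i),\qquad b_i=|\epsilon_i|/\alpha_n,\qquad w=(\psi(\epsilon_i))_{i\le N}/\sqrt{N\bar\tau}.
$$

Then $\|w\|\to1$ in probability.

We always apply Lemma A1 conditionally on the noise. We take $w_{j+1}$ to be the coordinate vector of the local observation with the $j$th smallest $b_i$. Since $f$ is bounded, Daniels' identity shows that w.h.p. $b_{(j)}\ge cj/(K\sqrt L)$ for all $j\le n$. On this event, the conclusion of the lemma implies

$$
|w_1^{\mathrm T}(Xv-z)|\le\frac1{KL},\qquad|x_i^{\mathrm T}v-z_i|\le\frac C{\sqrt L}\min\{b_i,\alpha_n^{-1}\}\quad(i\le n).\tag{A1}
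$$

We also use a law of large numbers. Suppose $\varphi_n\to\varphi$ almost everywhere, $|\varphi_n(b)|\le Ce^{-cb^2}$ and $\alpha_n\to\alpha$. Then

$$
\frac1K\sum_{i\le n}\varphi_n(\epsilon_i/\alpha_n)\xrightarrow{P}\int\varphi(b)f(\alpha b)\,db,\tag{A2}
$$

because the mean is $\int\varphi_n(b)f(\alpha_nb)\,db$ and the variance is $O(1/K)$. If $\alpha>0$, uniform boundedness of $\varphi_n$ suffices. Without assuming that $\alpha_n$ converges, the same calculation shows that for each fixed $\lambda>0$, w.h.p.

$$
\sum_{i\le n}e^{-b_i^2/\lambda^2}\le C\lambda K,\tag{A3}
$$

with $C$ independent of $\lambda$.

**Lemma A2.** *Let $\chi(t)=t_++t_+^2$. W.h.p., every $2s$-sparse $v$ with $\|v\|\le1$ satisfies*

$$
\sum_{i\le n}\chi(|x_i^{\mathrm T}v|-b_i)\le CK,\qquad|w^{\mathrm T}Xv|\le C\sqrt K .
$$

**Proof.** Both expressions are convex in $v$. A unit ball lies in the convex hull of twice a $1/2$-net of its sphere. So it suffices to consider at most $e^{3K}$ fixed vectors of norm 2. By the Cauchy–Schwarz inequality,

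$$
Ee^{\chi(2|Z|-b)/32}\le1+Ce^{-b^2/16}.
$$

Conditionally on the noise, (A3), Markov's inequality and a union bound prove the first claim. The Gaussian tail bound proves the second. □

### *A.2. Proof of Theorem 1*

By (2), for $u>0$,

$$
\widetilde{\mathcal L}\Big(\theta_0+\frac{\alpha_n}uv\Big)-\widetilde{\mathcal L}(\theta_0)=\alpha_n^2\omega_n\frac{F(Xv,u)}u,\tag{A4}
$$

where

$$
F(z,u)=\frac1{K\omega_n}\sum_{i\le n}(\sigma_iz_i-ub_i)_++\frac{w^{\mathrm T}z}{\sqrt K}.
$$

The function $F$ is nonincreasing in $u$ and sublinear in $(z,u)$.

*Step 1: the Laplace transform.* Condition on the noise and let $g\sim N(0,I_N)$. Completing the square gives

$$
\Lambda_n(u,\beta):=\frac1K\log Ee^{-\beta KF(g,u)}
=\frac{\beta^2\|w\|^2}2-\frac1K\sum_{i\le n}h_{\beta/\omega_n}\Big(ub_i-\frac{\alpha_n\omega_n\beta|\psi(\epsilon_i)|}{\bar\tau}\Big).
$$

Since $0\le h_\gamma\le-\log\Phi$, (A2) shows that

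$$
\Lambda_n(u,\beta)\xrightarrow{P}\Lambda(u,\beta):=\beta^2/2-J(u,\beta).
$$

This holds for $u>0$, and also for $u=0$ when $\alpha>0$. On this range, dominated convergence shows that $\Lambda$ is continuous in $u$ and continuously differentiable in $\beta>0$. In particular, $\Gamma=\inf_\beta(1+\Lambda)/\beta$ is upper semicontinuous. Also, $\Gamma\le\sqrt2$ because $J\ge0$.

*Step 2: the variational problem.* We claim that:

- $\Lambda$ is strictly convex in $\beta$;
- $\Gamma(u)>0$ for large $u$;
- the infimum defining $\Gamma(u)$ is attained whenever $\omega>0$ or $\Gamma(u)>0$.

For $\omega=0$, these follow from $\Lambda=\beta^2/2-J_0(u)$ and $J_0(u)\le C/u$.

For $\omega>0$, the coordinates $i>n$ contribute $(1-1/m_\infty)\beta^2/2$ to $\Lambda$. The local coordinates contribute a convex function of $\beta$. Applying Jensen's inequality to the latter gives

$$
\Lambda(u,\beta)\ge\frac{\beta^2}4-\frac\beta\omega\int E(Z-u|b|)_+f(\alpha b)\,db .\tag{A5}
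$$

The integral is finite and tends to zero as $u\to\infty$, which proves the claims.

If $\alpha\omega>0$, substituting $\gamma=\beta/\omega$ and $\alpha\omega^2=\bar\tau/m_\infty$ gives

$$
\sup_{\beta>0}\{-\Lambda(0,\beta)\}=\alpha_c(m_\infty)/\alpha .\tag{A6}
$$

The same identity is immediate when $\alpha>0$ and $\omega=0$. By (A5), $\alpha_c(m)$ is finite. Taking $\gamma$ small in (3) shows that it is positive.

Suppose $\alpha<\alpha_c(m_\infty)$. Then $\Gamma(u)<0$ for all small $u>0$. This follows from (A6) if $\alpha>0$, and from $J(u,\beta)=J(1,\beta)/u$ if $\alpha=0$. Hence $\Gamma(u)/u$ attains a positive maximum $e_*$.

The function $h_\gamma$ is convex, since a convolution of log-concave functions is log-concave. It is analytic and not affine, so it is strictly convex. Thus $\Lambda$ is strictly concave in $u$. If there were two maximizers, their midpoint $\bar u$ would satisfy $1+\Lambda(\bar u,\beta)>\beta e_*\bar u$ for every $\beta>0$. The infimum at $\bar u$ is then positive and attained, so $\Gamma(\bar u)>e_*\bar u$, a contradiction. The maximizer $u_*$ is therefore unique.

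*Step 3: lower bound on the objective.* We show that if $u>0$ and $a>\Gamma(u)$, then w.h.p.

$$
F(Xv,u)\ge-a\quad\text{for all }(s+s_0)\text{-sparse unit vectors }v.\tag{A7}
$$

For $0<\lambda<1/\omega$, let $F_\lambda$ be $F$ with $1/\omega_n$ replaced by $\lambda$. Eventually $F\ge F_\lambda$. The limiting log-Laplace transform $\Lambda_\lambda$ of $F_\lambda$ has $h_{\beta\lambda}$ in place of $h_{\beta/\omega}$, and decreases to $\Lambda$ as $\lambda\uparrow1/\omega$. We can therefore choose $\beta$, $\lambda$, $u'>u$ and $a'<a$ with $1+\Lambda_\lambda(u',\beta)<\beta a'$.

Take a $1/L$-net of the unit sphere on every support of size $s+s_0$. There are at most $e^{(1+o(1))K}$ points in total. Chernoff's bound shows that w.h.p. $F_\lambda(Xv',u')\ge-a'$ at every net point $v'$. If $v'$ approximates $v$ on the same support, sublinearity and Lemma A2 give

$$
F_\lambda(Xv',u')\le F_\lambda(Xv,u)+L^{-1}F_\lambda(LX(v'-v),1)\le F(Xv,u)+C/L .
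$$

This proves (A7).

*Step 4: attaining the bound.* Suppose $0<a<\Gamma(u)$. Let $\beta_*$ attain the infimum, and use primes for derivatives of $\Lambda(u,\cdot)$. Then

$$
\Lambda'(\beta_*)=\Gamma(u),\qquad\beta_*\Lambda'(\beta_*)-\Lambda(\beta_*)=1 .
$$

By strict convexity, there are $\beta<\beta_*$ and $\delta>0$ with

$$
\Lambda'(\beta)>a+2\delta,\qquad\beta\Lambda'(\beta)-\Lambda(\beta)+\beta\delta<1-3\delta .
$$

Consider the probability measure with $\mu$-density proportional to $e^{-\beta KF(z,u)}$. Under it, $|F+\Lambda'(\beta)|\le\delta$ with probability tending to one. This follows from Chernoff's bound and the convergence of $\Lambda_n$ at $\beta$ and $\beta\pm\zeta$, for a small fixed $\zeta$. Changing measure back shows that w.h.p.

$$
\mu\{z:F(z,u)\le-a-\delta\}\ge e^{-(1-2\delta)K}.
$$

Apply Lemma A1 to this set with $k=s-s_0$ and $w_1=w/\|w\|$. By (A1), for each fixed $u'>u$, w.h.p. some $(s-s_0)$-sparse $v$ satisfies

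$$
F(Xv,u')\le-a .\tag{A8}
$$

Indeed, the increase from $u$ to $u'$ absorbs the error in each local coordinate, however small $\omega_n$ is. If $\alpha\omega>0$, then (A1) also gives $F(Xv,u)\le F(z,u)+o(1)$, so (A8) holds with $u'=u$.

*Step 5: part (i).* Choose $u_0>0$ with $\Gamma(u_0)<0$. By (A7) and monotonicity, w.h.p. $F(Xv,u)\ge c>0$ for all $u\le u_0$ and all $(s+s_0)$-sparse unit $v$. By (A4), the loss is coercive on the feasible set, so a minimizer exists.

By Lemma A2, $F(Xv,u)/u\ge-e_*/2$ for all $u$ above a constant $u_1$. Fix $\delta>0$ and put $\mathcal U=[u_0,u_1]\setminus(u_*-\delta,u_*+\delta)$. By upper semicontinuity, there is $e'\in(e_*/2,e_*)$ with $\Gamma(u)<e'u$ on $\mathcal U$. Each point of $\mathcal U$ then lies in an interval $(u_-,u_+)$ with $\Gamma(u_+)<e'u_-$. Apply (A7) at the right endpoints of a finite subcover.

It follows that w.h.p. $F(Xv,u)/u\ge-e'$ for all such $v$ whenever $|u-u_*|\ge\delta$. On the other hand, (A8) at $u=u_*$ supplies a feasible point with $F/u'<-e'$. Every minimizer therefore satisfies

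$$
\left|\frac{\alpha_n}{\|\breve\theta-\theta_0\|}-u_*\right|<\delta .
$$

*Step 6: part (ii).* If $\omega>0$, then (A6) and attainment give $\Gamma(0)>0$. By (A8), w.h.p. some $(s-s_0)$-sparse $v$ has $F(Xv,0)<0$. Letting $u\downarrow0$ in (A4) proves the claim.

If $\omega=0$, use the proof of Theorem 2(ii) below for the single sign pattern of $\theta_0$. No union bound, and hence no condition on $N$, is needed. □

### *A.3. Proof of Theorem 2*

Write $\widetilde\psi_i=\psi(y_i-x_i^{\mathrm T}\widetilde\theta)$ and $\widetilde g=\nabla\mathcal L_N(\widetilde\theta)=X^{\mathrm T}\widetilde\psi/N$. There are finitely many possible vectors $\widetilde\psi$, so almost surely no entry of $\widetilde g$ vanishes for any of them. Also $\sum_{i>n}\widetilde\psi_i^2\ge cN$.

*Uniformity.* Fix sets $S,S'$ of sizes $s$ and $\lfloor s/4\rfloor$. Condition on the noise and on the columns in $S_0\cup S\cup S'$. By Sauer's lemma, vectors $\widetilde\theta$ supported on $S$ produce at most $(eN/s)^s$ patterns $\widetilde\psi$. The total number of triples $(S,S',\widetilde\psi)$ is therefore at most $\exp(se^{o(L)})$.

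Each set $A$ below is determined by such a triple and the conditioned variables. We apply Lemma A1 to the remaining columns, with $w_1=\widetilde\psi/\|\widetilde\psi\|$. By a union bound, w.h.p. it succeeds for every triple whose set satisfies its hypothesis. Each $A$ will lie in $\{z:\widetilde\psi^{\mathrm T}z\le-\sqrt N\}$, so (A1) gives $\widetilde g^{\mathrm T}v<0$.

*Part (ii).* For a small fixed $\delta>0$, take

$$
A=\Big\{z:\ \delta\le-\widetilde\sigma_iz_i\le\delta^{-1}\ (i\le n),\quad\sum_{i>n}\widetilde\psi_iz_i\le-n/\delta-\sqrt N\Big\}.
$$

Since $m\to\infty$, we have $\mu(A)=\{\Phi(1/\delta)-\Phi(\delta)\}^ne^{-o(n)}$. As $\liminf\alpha_n>\log2$, Lemma A1 applies with $k=s$ when $\delta$ is small. It gives an $s$-sparse $v$ with $\widetilde\sigma_ix_i^{\mathrm T}v<0$ for all $i\le n$ and $\widetilde g^{\mathrm T}v<0$. By (2), $\widetilde{\mathcal L}(tv)\to-\infty$ as $t\to\infty$.

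*Part (i).* Fix a small $\lambda\le1/4$. The constants below do not depend on $\lambda$. We may assume that $\widetilde\theta=\theta_0+\lambda^2\alpha_n\widetilde v$ with $\|\widetilde v\|\le1$. Let $S'$ index the $\lfloor s/4\rfloor$ entries of $\widetilde g$ of largest magnitude, and put

$$
a=-\frac{\widetilde g_{S'}}{\|\widetilde g_{S'}\|},\qquad
t_i=\widetilde\sigma_i\Big(\frac{\epsilon_i}{\lambda\alpha_n}-\lambda x_i^{\mathrm T}a\Big)-b_i,\qquad
A_1=\{z:\widetilde\sigma_iz_i\le t_i\ (i\le n)\}.
$$

If $\widetilde\sigma_i\ne\sigma_i$, then $|\epsilon_i|\le|x_i^{\mathrm T}(\widetilde\theta-\theta_0)|$. So in all cases $\widetilde\sigma_i\epsilon_i\ge|\epsilon_i|-2|x_i^{\mathrm T}(\widetilde\theta-\theta_0)|$, and

$$
t_i\ge\frac{b_i}{2\lambda}-2\lambda\xi_i,\qquad\xi_i=(|x_i^{\mathrm T}\widetilde v|-b_i)_++(|x_i^{\mathrm T}a|-b_i)_+ .
$$

For $b,t\ge0$, we have $-\log\Phi(b-t)\le C(e^{-b^2/8}+t^2)$, as is seen by treating $t\le b/2$ and $t>b/2$ separately. Thus (A3) and Lemma A2 give $\mu(A_1)\ge e^{-C_1\lambda K}$.

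Let $A=A_1\cap\{\widetilde\psi^{\mathrm T}z\le-\sqrt N\}$ and $R=\sqrt{4C_1\lambda Kn}$. The event $\sum_{i\le n}\widetilde\psi_iz_i>R$ has measure at most $e^{-2C_1\lambda K}\le\mu(A_1)/2$. The event $\sum_{i>n}\widetilde\psi_iz_i\le-R-\sqrt N$ is independent of the local coordinates and has measure at least $e^{-C\lambda K}$. Hence $\mu(A)\ge e^{-K/4}$ for small $\lambda$.

Lemma A1 with $k=\lceil s/2\rceil$ now gives a vector $v$ for which

$$
\theta=\theta_0+\lambda\alpha_n(v+\lambda a)
$$

is $s$-sparse. By (A1), $\widetilde\sigma_i(x_i^{\mathrm T}\theta-y_i)\le0$ for all $i\le n$. The sum in (2) therefore vanishes at $\theta$, and it is nonnegative at $\breve\theta$. It follows that

$$
\langle\widetilde g,\breve\theta-\theta_0\rangle\le\langle\widetilde g,\theta-\theta_0\rangle\le-\lambda^2\alpha_n\|\widetilde g_{S'}\| .
$$

Since $\|\widetilde g\|_{(2s)}\le3\|\widetilde g_{S'}\|$ for large $s$, we obtain $\|\breve\theta-\theta_0\|\ge\lambda^2\alpha_n/3$. □

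### *A.4. Proof of Theorem 3*

*Part (i).* We first show that for every $\delta>0$ there are $C,r_0>0$ such that w.h.p.

$$
\|\nabla\mathcal L_1(\theta_0+\Delta)-\nabla\mathcal L_1(\theta_0)-f(0)\Delta\|_{(2s)}\le\delta\|\Delta\|+C\alpha_n\tag{A9}
$$

for all $2s$-sparse $\Delta$ with $\|\Delta\|\le r_0$. The same proof applies to $\mathcal L_N$.

Let

$$
D(\Delta)=\frac1n\sum_{i\le n}(\sigma_ix_i^{\mathrm T}\Delta-|\epsilon_i|)_+,\qquad D_0(\Delta)=\frac{f(0)\|\Delta\|^2}2 .
$$

Then $ED(\Delta)=(1+o(1))D_0(\Delta)$ as $\Delta\to0$. For $\|\Delta\|\le4r$, the $j$th moment of a summand is at most $j!(Cr)^{j+1}$. For fixed $\zeta\in(0,1/4)$, Bernstein's inequality gives

$$
P(|D-ED|>\zeta r^2/2)\le2e^{-c\zeta^2nr}.
$$

For each $r=2^jC'\alpha_n\le2r_0$, $j\ge0$, take $\zeta r$-nets of the balls of radius $4r$ in all $4s$-dimensional coordinate subspaces. There are at most $e^{5K}$ points for each $r$. If $C'$ is large and $r_0$ is small, then w.h.p. $|D-D_0|\le\zeta r^2$ on all these nets.

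A point $\Delta$ of norm at most $3r$ lies in the convex hull of the net points within $3\zeta r$ of it. Indeed, for any unit $y$, the net point nearest to $\Delta+2\zeta ry$ rules out separation in direction $y$. Convexity therefore gives $D\le D_0+C\zeta r^2$ on this ball. If $\|\Delta\|\le2r$ and $p$ is the nearest net point, then

$$
D(\Delta)\ge2D(p)-D(2p-\Delta)\ge D_0(\Delta)-C\zeta r^2 .
$$

The gradient difference in (A9) is a subgradient of $D$ at $\Delta$. For $\|\Delta\|\le r$, its inner product with a $2s$-sparse unit vector $v$ is at most

$$
\frac{D(\Delta+\sqrt\zeta rv)-D(\Delta)}{\sqrt\zeta r}\le f(0)\langle\Delta,v\rangle+C\sqrt\zeta\,r .
$$

Taking $\zeta$ small and the smallest admissible $r\ge\|\Delta\|$ proves (A9).

Write $\Delta^q=\theta^q-\theta_0$. Lemma 1 of [2], in the form used in [4], states that

$$
\|\Delta^{q+1}\|\le(1+\sqrt{s_0/s})\,\|\Delta^q-\eta\nabla\widetilde{\mathcal L}(\theta^q)\|_{(2s)} .
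$$

Lemma A2 gives $\|\nabla\mathcal L_N(\theta_0)\|_{(2s)}\le C\sqrt{K/N}$. Put $B=\alpha_n+\sqrt{K/N}=o(1)$. Applying (A9) to the three gradients in $\nabla\widetilde{\mathcal L}(\theta^q)$ yields

$$
\|\Delta^{q+1}\|\le(1+o(1))\big(|1-\eta f(0)|+3\eta\delta\big)\max\{\|\Delta^q\|,\|\Delta^0\|\}+CB .
$$

For small $\delta$, the right side is at most $\max\{\kappa\|\Delta^q\|,\kappa\|\Delta^0\|,C''B\}$ for some $\kappa<1$. Induction on $q$, and then on the stages, keeps all iterates within $r_0$ of $\theta_0$ and proves (i).

*Part (ii).* For a small $\delta>0$, apply Lemma A1 to the local rows and the columns outside $S_0$, with $k=s-s_0$ and

$$
A=\{z\in\mathbb R^n:\sigma_iz_i\le(1-2\delta)ub_i-2\delta\text{ for all }i\}.
$$

Its hypothesis holds w.h.p. by (A2) and $J_0(u)<1$. Note that $u=0$ forces $\alpha>0$. By (A1), we obtain a vector $v$, depending only on the local covariates and noise, with

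$$
\sigma_ix_i^{\mathrm T}v\le(1-\delta)ub_i-\delta\qquad(i\le n).\tag{A10}
$$

Set $a=n^{-3}$, $\widetilde\theta=\theta_0-av$ and $p=-\eta\nabla\mathcal L_N(\widetilde\theta)$. Since $s$ and $\log d$ are $O(n)$, w.h.p. $\max_{i\le n}\|x_i\|_\infty\le C\sqrt n$. Also w.h.p. $\min_{i\le n}|\epsilon_i|\ge n^{-3/2}$.

The other machines are independent of $v$. By Gaussian integration by parts, each of their subgradient terms has conditional mean $-av\,Ef(a\|v\|Z)$. A sub-Gaussian tail bound and $m\ge n^{10}$ give, w.h.p.,

$$
\|p-\gamma_nav\|_\infty\le C\sqrt{\frac{\log d}N}+\frac{C\sqrt n}m\le\xi:=Cn^{-5},
$$

where $\gamma_n=\eta(1-1/m)Ef(a\|v\|Z)\to\eta f(0)$.

Consider the recursion $\vartheta^0=\widetilde\theta$, $\vartheta^{q+1}=P_s(\vartheta^q+p)$. We claim that

$$
\|\vartheta^q-\widetilde\theta-qp\|_\infty\le Cq\xi .\tag{A11}
$$

Outside $S_*=S_0\cup\operatorname{supp}(v)$, all entries at step $q$ have magnitude at most $q\xi$, both before and after thresholding. Since $|S_*|\le s$, an entry in $S_*$ can be discarded at step $q$ only if its magnitude is also at most $q\xi$.

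Suppose $j\in S_*$ is first discarded at step $q_0$, so that $|\widetilde\theta_j+q_0p_j|\le q_0\xi$. There are two cases.

- If $|p_j|\le(2+4/\gamma_n)\xi$, then both $\vartheta^q_j$ and $\widetilde\theta_j+qp_j$ are $O(q\xi)$ for $q\ge q_0$.
- Otherwise $j\in\operatorname{supp}(v)$ and $|\widetilde\theta_j|\le2|p_j|/\gamma_n$, which forces $q_0\le4/\gamma_n$. Then $(q-q_0)|p_j|>q\xi$ for all $q>q_0$, so the entry is never discarded again.

This proves (A11). Consequently,

$$
\vartheta^q=\theta_0+c_qav+e_q,\qquad c_q=q\gamma_n-1,
$$

where $e_q$ is $2s$-sparse and $\|e_q\|+\max_{i\le n}|x_i^{\mathrm T}e_q|\le Cqn^{-7/2}=o(qa)$.

It remains to check that no local residual changes sign. If $c_q\le1$, then

$$
|x_i^{\mathrm T}(\vartheta^q-\theta_0)|\le Cn^{-2}<|\epsilon_i| .
$$

If $c_q>1$ and $ur_q\le\alpha_n$, then $q\le Cc_q$ and $(1-\delta)uc_qa\le\alpha_n$. By (A10),

$$
\sigma_ix_i^{\mathrm T}(\vartheta^q-\theta_0)\le|\epsilon_i|-\delta c_qa+o(qa)<|\epsilon_i| .
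$$

Thus $\nabla\mathcal L_1(\vartheta^q)=\nabla\mathcal L_1(\widetilde\theta)$ throughout this range, and induction gives $\theta^q=\vartheta^q$. For $q\ge n$, we conclude that $\|\theta^q-\theta_0\|=(1+o(1))r_q$. □
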